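# Cycle skipping in infinite dimension: a sharp condition for parasitic minima in least square plane-wave inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least square estimation of the sound speed in a slab from the reflection and transmission of a normally incident plane wave, with constant density, absorbing faces and unlimited recording time. The unknowns are a background slowness and a bounded measurable medium, with no a priori limit on the contrast. We call a model a *trap* when a barrier of positive height separates it from all media of lower misfit.

Let the data be exact and come from a homogeneous medium, which they determine uniquely. Let $A$ be the autocorrelation of the wavelet, and $\tau$ the delay of a stationary homogeneous model. This model is a trap, in every dimension, if the Fourier transform of $t\mapsto A(\tau+|t|)$ is at least $c(1+k^2)^{-2}$. In dimension two or more, it is a trap only if this transform is non-negative.

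For the Ricker wavelet, the cycle-skipped model which is too slow is therefore a trap. In dimension two or more, a homogeneous model which is too fast never is. A Gabor wavelet gives infinitely many traps. Each barrier is independent of the discretization, and survives small noise and small regularization.

**Key words:** Non-linear least squares, parameter estimation, waveform inversion, local minima.

## 1 Introduction

When a coefficient of a partial differential equation is estimated by output least squares, the minimization may stop in a parasitic local minimum. Chavent [1] gave "size × curvature" conditions which rule this out. They require paths of bounded curvature in the output set, and [1] expects this to fail for most infinite dimensional parameters. The one favourable case mentioned there is Symes' plane wave problem [2]. What happens when the discretization is refined is left for further study.

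The best known parasitic minima are those of waveform inversion, where they are called *cycle skipping* [3] [4] [5]. The usual explanation restricts the misfit to homogeneous media. It is then an even function of the travel time error, with a minimum at each positive side lobe of the autocorrelation of the wavelet. This explanation, like the analyses in [2] [6] [7], concerns a few velocity parameters or selected directions.

But a minimum along a line may be a saddle in a function space, where multiple reflections, fast channels and small resonators are available. For the Calderón problem, local minima that were believed to exist have recently been questioned [8]. Non-global minima in function space are known for semilinear control problems with specially built targets [9]. To our knowledge, none has been established for waveform inversion with exact data.

We treat this question for the plane-wave experiment of Section 2, using the full non-linear wave equation. For exact data from a homogeneous medium, Theorem 4.1 gives a one dimensional test under which a cycle-skipped homogeneous model is surrounded by a barrier among *all* media. Theorem 4.2 shows that in dimension two or more the test is necessary, up to its borderline case. This necessary condition holds also for heterogeneous media. It follows that causality breaks the symmetry of the usual picture between slow and fast models. Section 5 treats discretization, noise and regularization.

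We use no bound on the curvature. It is replaced by a sign: to second order, any perturbation of a homogeneous medium acts on the transmitted wave as a delay plus a *positive* superposition of resonators (Theorem 3.1).

Several ingredients come from earlier work. For weak layered perturbations, our expansion reduces to the formula of O'Doherty and Anstey [10]. We measure large perturbations by a form of the γ-distance of Dal Maso and Mosco [11]. Our resonators are needle variations in the manner of Weierstrass, at the capacity scale of Cioranescu and Murat [12]. The function which they test is a time-shift image in the sense of Sava and Fomel [13].

## 2 The non-linear least square problem

Let $d\ge1$, and let $\Sigma\subset\mathbb R^{d-1}$ be a bounded connected Lipschitz open set (a point if $d=1$). The slab is $\Omega=(0,L)\times\Sigma$, with points $y=(y_1,y')$. Its faces are $\Gamma_0=\{0\}\times\Sigma$ and $\Gamma_1=\{L\}\times\Sigma$, and $\Gamma=\Gamma_0\cup\Gamma_1$. All integrals over $\Omega$ or $\Gamma$ are divided by the measure of $\Sigma$. The parameter space, admissible set and data space are

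$$
\begin{cases}
E=\mathbb R\times L^\infty(\Omega)\\
C=\{x=(s,h)\in E:\ s>0,\ \operatorname{ess\,inf}h>-1\}\\
F=L^2(\Gamma\times\mathbb R).
\end{cases}\tag{2.1}
$$

Here $s$ is the background slowness, and $s^2(1+h)$ is the squared slowness in the slab. The wavelet $f\neq0$ and the data $z$ are real and satisfy, for some $\gamma>0$,

$$
e^{2\gamma|t|}f^{(n)}\in L^2(\mathbb R)\ \text{ for all } n\ge0,\qquad e^{2\gamma|t|}z\in F.\tag{2.2}
$$

The wave field is the causal solution of

$$
\begin{cases}
s^2(1+h)U_{tt}-\Delta U=0&\text{in }\Omega\\
\partial_\nu U+sU_t=2sf'(t)\,1_{\Gamma_0}&\text{on }\Gamma\\
\partial_\nu U=0&\text{on }(0,L)\times\partial\Sigma.
\end{cases}\tag{2.3}
$$

For $h=0$ it is $U=f(t-sy_1)$. The output is the outgoing wave $\varphi(x)=U|_\Gamma-f\,1_{\Gamma_0}$, and the problem is to

$$
\text{minimize }\ J(x)=\|\varphi(x)-z\|_F^2\ \text{ over } C.\tag{2.4}
$$

We define $\varphi$ precisely through the transform $\hat f(p)=\int_{\mathbb R} f(t)e^{-pt}dt$. Equip $H=H^1(\Omega)$ with the scalar product

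$$(u,\phi)=\int_\Omega\nabla u\cdot\nabla\phi+\int_\Gamma u\phi$$

and its norm $\|\cdot\|$. The bracket is extended *bilinearly* to complex functions. Define operators on $H$ by

$$
(X_hu,\phi)=\int_\Omega hu\phi,\qquad
(K_h(q)u,\phi)=\int_\Omega\big(\nabla u\cdot\nabla\phi+q^2(1+h)u\phi\big)+q\int_\Gamma u\phi .
$$

Both $X_h$ and $K_h(q)-I$ are compact, and $X_h$ is self-adjoint. Let $u_h(q)$ solve $(K_h(q)u,\phi)=2q\int_{\Gamma_0}\phi$ for all $\phi\in H$. Then $\varphi(x)$ is the function whose transform is $\hat f(p)\,(u_h(sp)|_\Gamma-1_{\Gamma_0})$.

**Lemma 2.1** *Let (2.1) and (2.2) hold. Then:*

*i) $K_h(q)$ is invertible for $\operatorname{Re}q\ge0$, $q\ne0$. For $\operatorname{Re}q>0$, independently of $h$,*

$$\|K_h(q)^{-1}\|\le |q|/\min(\operatorname{Re}q,|q|^2).\tag{2.5}$$

*ii) $\|\varphi(x)\|_F=\|f\|_{L^2}$, and $\varphi(x_n)\to\varphi(x)$ whenever $x_n\to x$ weak-star in $C$.*

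*iii) $J$ is $C^\infty$ on $C$, and*

$$
\langle\varphi(x),z\rangle_F=\frac1{2\pi i}\int_{\operatorname{Re}p=\gamma}\hat f(p)\int_\Gamma\big(u_h(sp)-1_{\Gamma_0}\big)\,\hat z(-p)\,dp.\tag{2.6}
$$

**Proof:** For $u\in H$,

$$
\operatorname{Re}\,\bar q\,(K_h(q)u,\bar u)=\operatorname{Re}q\int_\Omega\big(|\nabla u|^2+|q|^2(1+h)|u|^2\big)+|q|^2\int_\Gamma|u|^2 .
$$

This gives (2.5). If $q\ne0$ is imaginary, an element of the kernel vanishes on $\Gamma$. Its extension by zero across $\Gamma_0$ solves a Schrödinger equation with bounded potential, so it vanishes by unique continuation [14]. The Fredholm alternative gives i).

For $u=u_h(q)$ the same identity reads

$$
|q|^2\big(1-\|u-1_{\Gamma_0}\|_{L^2(\Gamma)}^2\big)=\operatorname{Re}q\int_\Omega\big(|\nabla u|^2+|q|^2(1+h)|u|^2\big).\tag{2.7}
$$

Hence $\|u-1_{\Gamma_0}\|_{L^2(\Gamma)}\le1$, with equality on the imaginary axis. Weak-star convergence of $h_n$ implies norm convergence of $X_{h_n}$, by Rellich's theorem. Plancherel's formula and dominated convergence now give ii).

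Plancherel's formula also gives (2.6) on $\operatorname{Re}p=0$. We may move the line, since $\hat f$ decreases rapidly and the other factors are holomorphic and bounded. On $\operatorname{Re}p=\gamma$, all derivatives of $u_h(sp)$ in $(s,h)$ grow at most polynomially, by (2.5). Hence $J=\|f\|_{L^2}^2+\|z\|_F^2-2\langle\varphi(x),z\rangle_F$ is smooth. □

When a given model is studied, we choose the unit of length so that its background slowness is $1$. This changes neither $f$ nor $J$.

## 3 Perturbations of a homogeneous medium

In this section the data are exact:

$$z=\varphi(s^\dagger,0)=f(t-s^\dagger L)\,1_{\Gamma_1}.\tag{3.1}$$

We introduce the **autocorrelation**, the **delay** and the **transmission coefficient**

$$
A(t)=\int f(t')f(t'+t)\,dt',\qquad \tau=(s-s^\dagger)L,\qquad T_h(q)=e^{qL}\int_{\Gamma_1}u_h(q).
$$

The function $A$ is even, and $A(t)<A(0)$ for $t\ne0$. Formula (2.6) becomes

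$$
J(s,h)=2A(0)-2\,\mathcal I_\tau[T_h(sp)],\qquad
\mathcal I_\tau[\Phi]=\frac1{2\pi i}\int_{\operatorname{Re}p=\gamma}\Phi(p)e^{-p\tau}\hat A(p)\,dp.\tag{3.2}
$$

Laplace inversion gives $\mathcal I_\tau[e^{-pt}]=A(\tau+t)$ and $\mathcal I_\tau[p^n]=(-1)^nA^{(n)}(\tau)$, and therefore

$$
\mathcal I_\tau\Big[\frac p{p^2+k^2}\Big]=\Psi_\tau(k):=\int_0^\infty A(\tau+t)\cos kt\,dt.\tag{3.3}
$$

In particular $J(s,0)=2A(0)-2A(\tau)$, which is the usual picture of cycle skipping.

To study $T_h$, we write $u_h=e^{-qy_1}\psi$ and use test functions $e^{qy_1}\phi$. This turns $K_h$ into $M_h=M_0+q^2X_h$, where

$$
(M_0\psi,\phi)=\int_\Omega\nabla\psi\cdot\nabla\phi+q\int_\Omega(\phi\,\partial_1\psi-\psi\,\partial_1\phi)+q\int_\Gamma\psi\phi .
$$

The constant function $\mathbf 1$ satisfies

$$(M_0\mathbf 1,\phi)=2q\int_{\Gamma_0}\phi,\qquad (M_0\psi,\mathbf 1)=2q\int_{\Gamma_1}\psi.\tag{3.4}$$

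Hence $\psi=M_h^{-1}M_0\mathbf 1$, and

$$
T_h=1-\frac1{2q}(W\mathbf 1,\mathbf 1),\qquad W=M_0-M_0M_h^{-1}M_0.\tag{3.5}
$$

To first order $T_h=1-\frac q2\int_\Omega h$. So $(s,0)$ is a stationary point of $J$ on $C$ exactly when $A'(\tau)=0$.

We first check that the parameter is identifiable.

**Proposition 3.1** *Let (3.1) hold. Then $J$ vanishes only at $(s^\dagger,0)$.*

**Proof:** Suppose $J(s,h)=0$. By analyticity, $\psi=1$ on $\Gamma_0$ and $T_h(q)=e^{q(1-s^\dagger/s)L}$ for all $q$. By the analytic Fredholm theorem, $u_h$ is meromorphic at $q=0$. By (2.7) it is bounded as $q\downarrow0$, so it is holomorphic there.

Write $\psi-\mathbf 1=\sum q^jv_j$ in the equation $M_0(\psi-\mathbf 1)=-q^2X_h\psi$. Orders $0$ and $1$ show successively that $v_0$ and $v_1$ are constant, hence zero. Thus $T_h'(0)=0$, which gives $s=s^\dagger$ and $T_h\equiv1$.

Testing the equation with $\mathbf 1$ now gives $\int h\psi=0$, so $\int hv_2=0$. Order $2$ reads $\int\nabla v_2\cdot\nabla\phi=-\int h\phi$ for all $\phi\in H$. Taking $\phi=v_2$ gives $\nabla v_2=0$, and then $h=0$. □

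We measure the **size** of a perturbation by

$$\varrho(h)=\|\chi_h\|,\qquad \chi_h=K_h(1)^{-1}X_h\mathbf 1.\tag{3.6}$$

This function is continuous, also along weak-star convergent sequences, and vanishes only at $h=0$. Since $K_h(1)\ge I$, we have $\varrho(h)\le\|h\|_{H'}$. Perturbations of small size may therefore have arbitrarily large contrast.

Let $Q$ be the strip $\gamma/2<\operatorname{Re}q<2\gamma$. For $0\le k<\infty$ put

$$
\kappa_k(q)=\frac{q(1-q^2)(1+k^2)}{k^2+q^2}=(1+k^2)^2\frac q{k^2+q^2}-(1+k^2)q,\tag{3.7}
$$

and let $\kappa_\infty(q)=q(1-q^2)$. Up to a multiple of $q$, which represents a delay, $\kappa_k$ is the response of a resonator of frequency $k$.

**Theorem 3.1** *(Second order expansion) Let $h_n\neq0$ be admissible, with $\varrho(h_n)\to0$. Then, along a subsequence,*

$$T_{h_n}(q)=1-\tfrac12\alpha_nq+\epsilon_n^2S_n(q),\tag{3.8}$$

*where:*

*i) $\epsilon_n/\varrho(h_n)$ stays between two positive constants, $\alpha_n$ is real, and $\alpha_n/\epsilon_n$ has a finite limit $a$;*

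*ii) $S_n$ is bounded on $Q$ by a polynomial in $|q|$ independent of $n$;*

*iii) for some real $b$ and some finite, positive, **non-zero** measure $\mu$ on $[0,\infty]$,*

$$
S_n(q)\to \frac{a^2}8q^2+bq-\frac12\int\kappa_k(q)\,d\mu(k)\quad\text{locally uniformly on }Q.\tag{3.9}
$$

**Proof:** Write $X_n=X_{h_n}$, $\chi_n=\chi_{h_n}$ and $N=X_{\mathbf 1}$, so that $K_{h_n}(1)=I+N+X_n$. The norms of the $X_n$ need not be bounded.

*Step 1: the operators $X_n$.* By (3.6), $X_n(\mathbf 1-\chi_n)=(I+N)\chi_n$. For $\phi\in C^\infty(\bar\Omega)$, put $\phi_n=\phi(1-\chi_n)$. Then $\phi_n\to\phi$, and $X_n\phi_n\to0$ because

$$(X_n\phi_n,v)=((I+N)\chi_n,\phi v)\quad\text{for all }v\in H.$$

It follows that $(X_n-i)^{-1}\phi\to i\phi$. Thus $X_n\to0$ in the strong resolvent sense. By [15, Theorem VIII.20],

$$\zeta(X_n)\to\zeta(0)I\ \text{ strongly, for every bounded continuous }\zeta.\tag{3.10}$$

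The bottom of the spectrum of $X_n$ tends to $0$. Otherwise there would be unit eigenvectors $v_n$ with eigenvalues $\lambda_n\le-c<0$. By (3.10) they would tend weakly to $0$. But $h_n>-1$ gives $\lambda_n\ge-\int_\Omega v_n^2\to0$, a contradiction.

We may thus suppose $X_n\ge-\lambda_0$, with $\lambda_0=\min(1/2,1/(16\gamma^2))$. Define $\epsilon_n>0$, real unit vectors $e_n$, and $\alpha_n$ by

$$\epsilon_ne_n=(I+X_n)^{-1}X_n\mathbf 1,\qquad\alpha_n=\epsilon_n(e_n,\mathbf 1).$$

Then $\epsilon_ne_n=\chi_n+(I+X_n)^{-1}N\chi_n$. Since $N$ is compact, (3.10) gives $(I+X_n)^{-1}N\to N$ in norm. As $I+N$ is invertible, $\epsilon_n$ is comparable to $\varrho(h_n)$. Along a subsequence $e_n\rightharpoonup g$, and i) holds with $a=(g,\mathbf 1)$.

*Step 2: an exact formula.* Put $r_q(\lambda)=(1+\lambda)/(1+q^2\lambda)$. Then

$$|r_q(\lambda)|\le c|q|\quad\text{for }q\in Q,\ \lambda\ge-\lambda_0.\tag{3.11}$$

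For $\lambda\ge0$ this follows from $\operatorname{Re}(q^{-1}+q\lambda)=(|q|^{-2}+\lambda)\operatorname{Re}q$. For $\lambda=-l^2$ it follows from $|1-ql|\,|1+ql|\ge1/2$.

Let $V=q^2X_n$, $Y=V(I+V)^{-1}$ and $B=M_0^{-1}-I$. The operator $B$ is compact and independent of $n$. Multiplication by $e^{\pm qy_1}$ has norm $O(|q|)$ on $H$ for $q\in Q$. So by (2.5), $B$ and $W$ are polynomially bounded on $Q$, uniformly in $n$.

From (3.5) we get $W=V-VM_0^{-1}W=V-WM_0^{-1}V$. Hence $W=Y-YBW=Y-WBY$, and

$$W=Y-Y(B-BWB)Y.\tag{3.12}$$

Put $g_n=r_q(X_n)e_n$. Then $Y\mathbf 1=q^2\epsilon_ng_n$, and the identity

$$\frac\lambda{1+q^2\lambda}=\frac\lambda{1+\lambda}+(1-q^2)\,r_q(\lambda)\frac{\lambda^2}{(1+\lambda)^2}$$

gives $(Y\mathbf 1,\mathbf 1)=q^2\alpha_n+q^2(1-q^2)\epsilon_n^2(g_n,e_n)$. Inserting (3.12) in (3.5), we obtain (3.8) with

$$
S_n=-\tfrac12q(1-q^2)(g_n,e_n)+\tfrac12q^3\big((B-BWB)g_n,g_n\big).\tag{3.13}
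$$

This proves ii).

*Step 3: the limit.* Fix $q\in Q$. By (3.10), $g_n\rightharpoonup g$ and $Y\to0$ strongly. Since $B$ is compact, $\|YB\|\to0$. Hence $WB=(I-WB)YB$ tends to $0$ in norm, and the last bracket of (3.13) tends to $(Bg,g)$.

The spectral measures of $X_n$ at $e_n$ are probability measures. Along a subsequence they converge to a probability measure $m$ on $[0,\infty]$. For $\zeta$ real, continuous and compactly supported, with $\zeta(0)=1$, we have $\zeta(X_n)e_n\rightharpoonup g$. So $\int\zeta^2dm\ge\|g\|^2$, and therefore $m(\{0\})\ge\|g\|^2$.

Let $\mu_1$ be the image of the positive measure $m-\|g\|^2\delta_0$ under $k=\lambda^{-1/2}$. Since $q(1-q^2)r_q(k^{-2})=\kappa_k(q)$, we find

$$
S_n\to-\tfrac12q\|g\|^2-\tfrac12\int\kappa_k\,d\mu_1+\tfrac12q^3(M_0^{-1}g,g).\tag{3.14}
$$

The convergence is locally uniform, by ii) and Vitali's theorem. If $g=0$, then $\mu_1$ has mass one and the proof is complete.

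*Step 4: the sign of the last term.* Suppose $g\neq0$. For $\operatorname{Re}q>0$, put $v=M_0^{-1}g$ and $Z(q)=q(v,g)-a^2/4$. Since $g$ is real,

$$\operatorname{Re}\,q(v,g)=\operatorname{Re}\,\bar q(M_0v,\bar v)=\operatorname{Re}q\int_\Omega|\nabla v|^2+|q|^2\int_\Gamma|v|^2 .$$

By (3.4), $a=2q\int_{\Gamma_1}v$, so $a^2/4\le|q|^2\int_{\Gamma_1}|v|^2$. Hence

$$\operatorname{Re}Z(q)\ge\operatorname{Re}q\int_\Omega|\nabla v|^2+|q|^2\int_{\Gamma_0}|v|^2>0.$$

Thus $Z$ is holomorphic with positive real part on $\operatorname{Re}q>0$, and real on the positive axis. By the Herglotz–Cauer theorem [16], every such function has the form

$$Z(q)=\int_{[0,\infty]}\frac{q(1+k^2)}{k^2+q^2}\,d\mu_2(k),$$

with $\mu_2$ a finite positive measure, here non-zero.

For $0<q\le1$ we have $(M_0v,v)\ge q\|v\|^2$, hence $Z(q)\le\|g\|^2$. Letting $q\downarrow0$ shows that $\mu_2(\{0\})=0$. Finally,

$$q^2\,\frac{q(1+k^2)}{k^2+q^2}=q-\frac{k^2}{1+k^2}\,\kappa_k(q).$$

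So (3.14) takes the form (3.9), with $\mu=\mu_1+\frac{k^2}{1+k^2}\mu_2\ne0$. □

## 4 Traps of the non-linear least square problem

In infinite dimension, even a strict local minimum may be left at an arbitrarily small cost. We therefore use a stronger notion than local minimality.

**Definition 4.1** *(Trap) A point $x\in C$ is a trap if there is $\beta>0$ such that every continuous path in $C$ from $x$ to a point of smaller misfit contains a point where $J\ge J(x)+\beta$. The trap is parasitic if $J(x)>\inf_CJ$.*

We start with the sufficient condition. Given $x_*=(s_*,0)$, and in units where $s_*=1$, put

$$\delta(x)^2=(s-1)^2+\varrho(h)^2.$$

**Theorem 4.1** *(Sufficient condition) Let $d\ge1$, and let (2.1), (2.2) and (3.1) hold. Let $x_*=(s_*,0)$ have delay $\tau\ne0$. If*

$$A'(\tau)=0,\tag{4.1}$$

$$\inf_{k\ge0}\ (1+k^2)^2\,\Psi_\tau(k)>0,\tag{4.2}$$

*then:*

*i) there are $c,r>0$ such that*

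$$J(x)\ge J(x_*)+c\,\delta(x)^2\quad\text{for all }x\in C\text{ with }\delta(x)\le r;\tag{4.3}$$

*ii) $x_*$ is a strict local minimum and a parasitic trap.*

**Proof:** By (4.1) and integration by parts, $\Psi_\tau(k)=O(k^{-4})$. Cosine inversion then gives

$$A''(\tau)=-\frac2\pi\int_0^\infty k^2\Psi_\tau(k)\,dk<0.$$

By (3.3), (3.7) and (4.1), $\mathcal I_\tau[\kappa_k]=(1+k^2)^2\Psi_\tau(k)$. By (3.11) and dominated convergence, the left side is continuous on $[0,\infty]$. So (4.2) gives it a positive lower bound there.

Suppose that i) fails. Then there are $x_n=(s_n,h_n)\neq x_*$ with $\delta(x_n)\to0$ and

$$J(x_n)-J(x_*)\le\delta(x_n)^2/n.\tag{4.4}$$

Since $A''(\tau)<0$, we have $h_n\ne0$ for large $n$, and Theorem 3.1 applies. Put $\theta_n=(s_n-1)L$. By (3.2) and (3.8),

$$
J(x_n)=2A(0)-2A(\tau+\theta_n)-s_n\alpha_nA'(\tau+\theta_n)-2\epsilon_n^2\,\mathcal I_{\tau+\theta_n}[S_n(s_np)].
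$$

We expand $A$ at $\tau$, and use (3.9) with dominated convergence in the last term. The term $bq$ contributes nothing, by (4.1). This gives

$$
J(x_n)-J(x_*)=|A''(\tau)|\Big(\theta_n+\frac{\alpha_n}2\Big)^2+\epsilon_n^2\int\mathcal I_\tau[\kappa_k]\,d\mu(k)+o(\theta_n^2+\epsilon_n^2).
$$

The integral is positive because $\mu\ne0$. Since $\alpha_n=O(\epsilon_n)$, the right side is at least $c'(\theta_n^2+\epsilon_n^2)\ge c''\delta(x_n)^2$ for large $n$. This contradicts (4.4) and proves i).

By i), $x_*$ is a strict local minimum, and a path to a point of smaller misfit must leave $\{\delta\le r\}$. It meets $\{\delta=r\}$, where $J\ge J(x_*)+cr^2$. Finally $J(x_*)=2A(0)-2A(\tau)>0=\min_CJ$. □

The necessary condition needs neither a homogeneous medium nor exact data. For $x=(s,h)\in C$, define $w(p)\in H$ by

$$(K_h(sp)w,\phi)=2sp\int_\Gamma\hat z(-p)\,\phi\quad\text{for all }\phi\in H.$$

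By interior elliptic estimates, $u=u_h(sp)$ and $w$ are continuous in $\Omega$. On compact subsets they are polynomially bounded along $\operatorname{Re}p=\gamma$. We can thus define the **time-shift image**

$$
\mathcal A(y,t)=\frac1{2\pi i}\int_{\operatorname{Re}p=\gamma}e^{-pt}\hat f(p)\,u(y)\,w(y)\,dp.
$$

It is the correlation, at the point $y$ and the lag $t$, of the wave $U$ with the back-propagated data. If $h=0$ and (3.1) holds, then $u=e^{-spy_1}$ and $w=\hat f(-p)e^{ps^\dagger L-sp(L-y_1)}$, so that

$$\mathcal A(y,t)=A(\tau+t).\tag{4.5}$$

**Theorem 4.2** *(Necessary condition) Let $d\ge2$, and let (2.1) and (2.2) hold. If $x\in C$ is a trap, then*

$$\int_0^\infty\mathcal A(y,t)\cos kt\,dt\ge0\quad\text{for all }y\in\Omega,\ k\ge0.\tag{4.6}$$

*In particular $|\mathcal A(y,t)|\le\mathcal A(y,0)$ for all $t\ge0$.*

**Proof:** Take $s=1$. Fix $y^0\in\Omega$ and $k>0$, and put $\lambda=k^{-2}$. We insert at $y^0$ a small shell which resonates at the frequency $k$.

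Let $G$ be the Green function of the form $(\cdot,\cdot)$ with pole $y^0$. It is harmonic away from $y^0$, and tends to $+\infty$ at $y^0$ because $d\ge2$. Let $\Phi_n$ be smooth and concave, with $\Phi_n(t)=t$ for $t\le n-1$ and $\Phi_n(t)=n$ for $t\ge n+1$. For large $n$, put $\phi_n=\Phi_n(G)/n$ in a fixed small ball around $y^0$, and $\phi_n=G/n$ outside it.

The function $\rho_n=-\Delta\phi_n$ is smooth and non-negative, and $(\phi_n,v)=\int\rho_nv$ for all $v\in H$. Its support shrinks to $y^0$, and $1-1/n\le\phi_n\le1$ on this support. Also $\int\rho_n=O(1/n)$. Hence $\epsilon_n=\|\phi_n\|$ satisfies

$$\epsilon_n^2=(1+o(1))\int\rho_n\to0.$$

The unit vectors $e_n=\phi_n/\epsilon_n$ tend weakly to $0$, since $(\phi_n,v)=O(\epsilon_n^2)$ for smooth $v$.

Let $X_n=X_{\lambda\rho_n}$, so that $X_n\mathbf 1=\lambda\phi_n$. From $\int\rho_n|\phi|=(\phi_n,|\phi|)\le\epsilon_n\|\phi\|$ we get

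$$\|X_nv\|\le\lambda\epsilon_n\sup_{\operatorname{supp}\rho_n}|v|.\tag{4.7}$$

Apply this to $1-\phi_n$, and to $v-v(y^0)$ for $v\in H$ continuous near $y^0$. We obtain

$$X_ne_n=\lambda e_n+o(1),\qquad X_nv=\epsilon_n\big(\lambda v(y^0)e_n+o(1)\big).\tag{4.8}$$

Consider the path $h_t=h+t\lambda\rho_n$, $0\le t\le1$, and let $V=tp^2X_n$. Formula (2.6) and the resolvent identity give

$$
J(1,h_t)-J(x)=\frac1{2\pi i}\int_{\operatorname{Re}p=\gamma}\frac{\hat f(p)}p\Big[(Vu,w)-\big(K_{h_t}(p)^{-1}Vu,Vw\big)\Big]dp.
$$

By (2.5) and (4.7), the square bracket is bounded by $\epsilon_n^2$ times a polynomial in $|p|$, uniformly in $t$. So $J$ varies by $O(\epsilon_n^2)$ along the path.

Now take $t=1$ and fix $p$. Since $K_h(p)-I$ is compact, (4.8) gives $K_{h_1}(p)e_n=(1+p^2\lambda)e_n+o(1)$. By (2.5) and (4.8), the square bracket divided by $\epsilon_n^2$ then tends to

$$u(y^0)w(y^0)\Big(p^2\lambda-\frac{p^4\lambda^2}{1+p^2\lambda}\Big)=u(y^0)w(y^0)\,\frac{p^2}{p^2+k^2}.$$

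Dominated convergence yields

$$J(1,h_1)-J(x)=\epsilon_n^2\Big(\int_0^\infty\mathcal A(y^0,t)\cos kt\,dt+o(1)\Big).$$

If the integral were negative, these paths would reach a smaller misfit over barriers tending to zero, and $x$ would not be a trap. This proves (4.6) for $k>0$, and by continuity for $k=0$.

The continuous integrable function $\mathcal A(y,|t|)$ thus has a non-negative Fourier transform. It is therefore positive definite, and bounded in modulus by its value at $0$. □

By (4.5), condition (4.2) is sharp for $d\ge2$: a stationary homogeneous model is a trap if the infimum in (4.2) is positive, and is not a trap if it is negative. We now apply this to models which are too fast.

**Corollary 4.1** *Let (2.1), (2.2) and (3.1) hold, and let $s<s^\dagger$.*

*i) If $d\ge2$, then $(s,0)$ is not a trap.*

*ii) If $d\ge1$, $s\ge s^\dagger/2$ and $A'(\tau)=0$, then there is a perturbation $h$ made of two layers, with $\|h\|_\infty=1$, such that*

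$$J(s,th)=(1-t^2/4)\,J(s,0)+O(t^3).$$

**Proof:** Here $\tau<0$. By (4.5), $\mathcal A(y,|\tau|)=A(0)>A(\tau)=\mathcal A(y,0)$, which gives i).

For ii), take $s=1$ and $l=|\tau|/2$, so that $2l\le L$. Let $h=1$ for $0<y_1<l$, $h=-1$ for $l<y_1<2l$, and $h=0$ elsewhere. The problem is then one dimensional, and the Green function of $M_0$ is $e^{q(\xi-\xi')-q|\xi-\xi'|}/2q$. Since $\int h=0$, (3.5) gives $T_{th}=1+t^2T_2+O(t^3)$, with a polynomially bounded remainder and

$$
T_2=\frac{q^2}8\iint h(\xi)h(\xi')e^{-2q|\xi-\xi'|}\,d\xi\,d\xi'=\frac{ql}4-\frac{3-4e^{-2ql}+e^{-4ql}}{16}.
$$

Hence

$$\mathcal I_\tau[T_2]=-\frac{3A(\tau)-4A(0)+A(-\tau)}{16}=\frac{J(s,0)}8,$$

and (3.2) gives the result. □

The mechanism is simple. In a model which is too fast, a multiple reflection can be timed to meet the observed arrival. In a model which is too slow, the multiples come later still.

We verify (4.2) on two standard wavelets. In both cases, $A(\tau+t)$ is a positive multiple of $e^{-t^2/2}D(t)$ for $t\ge0$. Multiplication by a Gaussian convolves the Fourier transform with a Gaussian. So it suffices to bound the cosine transform of $D$ from below by $c(1+k^2)^{-2}$.

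**Example 1 (Ricker wavelet).** Let $f(t)=(1-2t^2)e^{-t^2}$. Then $A$ is a positive multiple of $(t^4-6t^2+3)e^{-t^2/2}$. Its secondary maxima are $\pm\tau$, where $\sigma=\tau^2=5+\sqrt{10}$ and $\tau>0$. Here

$$D(t)=e^{-\tau t}\big((\tau+t)^4-6(\tau+t)^2+3\big).$$

Put $\xi=\tau t$ and introduce the polynomials

$$
\begin{aligned}
P_1&=1+\xi,& P_2&=\xi^2+3P_1,\\
P_3&=\xi^3+6\xi^2+15P_1,& P_4&=\xi^4+10\xi^3+45\xi^2+105P_1 .
\end{aligned}
$$

They satisfy $\int_0^\infty P_n e^{-\xi}\cos k\xi\,d\xi=2^nn!\,(1+k^2)^{-n-1}$. Using $\sigma^2=10\sigma-15$, one finds

$$\sigma^2D=e^{-\xi}\big[P_4+(4\sigma-10)P_3+(30\sigma-75)P_2+(70\sigma-150)P_1\big].$$

All the coefficients are positive, so (4.2) holds. The slow model $s=s^\dagger+\tau/L$ is a parasitic trap, in every dimension and for every slab. The fast model $s=s^\dagger-\tau/L$, when admissible, has the same misfit but falls under Corollary 4.1.

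**Example 2 (Gabor wavelet).** Let $f(t)=e^{-t^2}\cos(\omega t+\pi/4)$, with $\omega>0$. Then $A$ is a positive multiple of $e^{-t^2/2}\cos\omega t$. Let $\tau>0$ be any of its infinitely many local maxima with $A(\tau)>0$.

The function $D(t)=e^{-\tau t}\cos\omega(\tau+t)$ solves $D''+2\tau D'+(\tau^2+\omega^2)D=0$, with $D(0)>0$ and $D'(0)=0$. Hence

$$\int_0^\infty D(t)\cos kt\,dt=\frac{2\tau(\tau^2+\omega^2)D(0)}{(\tau^2+\omega^2-k^2)^2+4\tau^2k^2},$$

and (4.2) holds. Problem (2.4) thus has infinitely many parasitic traps, although its data are exact and identify the medium.

We close this section with the scope of these results. Filtering the residual in time amounts to changing $f$. So (4.2) can be used to test the filters of a frequency continuation [4], as long as (2.2) holds. Condition (4.6) can be evaluated at any model from the two wave fields already needed for its gradient.

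There are also limits. The proofs use conservation of energy, hence a record on both faces and for all times. The barrier is obtained by compactness, and we have no explicit value for its height. The case where the infimum in (4.2) is zero remains undecided. Finally, Corollary 4.1 shows that a fast model can be left, but not that descent then finds the true medium.

## 5 Traps of the discretized and regularized problem

In practice one minimizes

$$\tilde J(x)=\|\varphi(x)-\tilde z\|_F^2+\mathcal R(x)\quad\text{over }\tilde C\subset C.\tag{5.1}$$

Here $\tilde z\in F$ is a perturbed data set, and $\mathcal R\ge0$ is a regularizing term. The set $\tilde C$ may be defined by a mesh, by bounds, or by any non-linear parametrization. Because (4.3) holds among all media, the same constants serve for all these choices.

**Theorem 5.1** *(Persistence of traps) Let the hypotheses of Theorem 4.1 hold, with $c,r$ as in (4.3). Put*

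$$\beta=\min(cr^2,J(x_*)),\qquad \mathcal U=\{x\in\tilde C:\delta(x)<r\}.$$

*Suppose that*

$$\|\tilde z-z\|_F\,\big(4\|f\|_{L^2}+\|\tilde z-z\|_F\big)\le\beta/8,\tag{5.2}$$

$$J(x_0)+\mathcal R(x_0)\le J(x_*)+\beta/2\quad\text{for some }x_0\in\mathcal U.\tag{5.3}$$

*Then:*

*i) $\tilde J\ge\frac78J(x_*)$ on $\mathcal U$;*

*ii) every continuous path in $\tilde C$ which starts at $x_0$, and along which $\tilde J<\tilde J(x_0)+\beta/4$, stays in $\mathcal U$;*

*iii) if $\tilde C$ is weak-star compact and $\mathcal R$ is weak-star lower semicontinuous, then (5.1) has a local minimizer in $\mathcal U$.*

**Proof:** By Lemma 2.1, $\|\varphi(x)-z\|_F\le2\|f\|_{L^2}$. So (5.2) gives $|\tilde J-\mathcal R-J|\le\beta/8$ on $\tilde C$. Together with (4.3), this proves i).

It also gives $\tilde J(x_0)\le J(x_*)+5\beta/8$, whereas $\tilde J\ge J(x_*)+7\beta/8$ wherever $\delta=r$. This proves ii).

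For iii), $\varphi$ and $\delta$ are weak-star continuous on $\tilde C$. So $\tilde J$ attains its minimum over $\tilde C\cap\{\delta\le r\}$. By the preceding comparison, the minimizer lies in the relatively open set $\mathcal U$. □

The minimizer in iii) is parasitic as soon as $\tilde C$ contains a model with $\tilde J<\frac78J(x_*)$. Hypothesis (5.3) holds, with $x_0=x_*$, for every discretization which contains $x_*$, provided $\mathcal R(x_*)\le\beta/2$.

By continuity of $\varphi$, (5.2) holds for the exact data of every heterogeneous medium close enough to $(s^\dagger,0)$. For the wavelets of Examples 1 and 2, cycle skipping therefore occurs for an open set of true media, and no refinement of the mesh or widening of the bounds removes it.
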